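# A Stepwise Proof for the Natural Law of Succession

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a string of length $n$ uses only $q$ of the $k$ symbols in its alphabet. Ristad's theorem states that his natural law of succession keeps a constant share of its probability on any subset of the alphabet, and that it outperforms Laplace's law on such a string by a factor of $\Theta((n+k-1)^{k-q})$. We prove the theorem by appending one symbol at a time. Repeated symbols cause summable errors, and novel symbols arrive at most $k$ times. The proof uses no counting of frequency vectors, no Gamma function and no Stirling approximation. It applies at every length, both to Ristad's prior on strings and to the product of his law's predictions.

# 1 Introduction

Suppose that you must predict a string over an alphabet $A$ of $k\ge 2$ symbols, and that the string is in fact confined to an unknown subset of $A$. How much will your ignorance cost? Ristad [6] answered this question for the classical laws of succession and for a new one, the natural law. Under the classical laws the cost grows without bound. Under the natural law it is a constant.

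The only earlier proof known to us is Ristad's. It writes each string probability in closed form, counts frequency vectors, and applies Stirling's approximation to the Gamma functions in Lidstone's law. The calculations assume that the string is long, and at one point that it uses every symbol of the subset. They also concern the prior from which the natural law was derived. As Ristad points out, that prior differs from the product of the law's predictions.

Our proof needs only two properties of the law: it treats attested symbols almost as Laplace's law on those symbols would, and it gives a novel symbol probability of order $1/n^2$. Both claims about the natural law then follow in a few lines from the convergence of $\sum 1/n^2$. One step of Ristad's proof, the ratio of his prior to Laplace's, is a single cancellation once the closed forms are known, and we do not claim to shorten that line. The saving is in the theorem as a whole, since one argument covers the prior and the law, at all lengths.

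The closest earlier argument is that of Veness and Hutter [9, Theorem 1]. They compare their own estimator, symbol by symbol, to one that knows the subset, and they treat the novel symbols separately. We borrow this plan. Their escape probability is of order $1/n$, and their bound is one-sided and loses a factor of $n$. Ryabko and Astola [7] bound the expected redundancy of a similar rule. The mixtures over subsets of Tjalkens, Shtarkov and Willems [8] and of Friedman and Singer [1] lose only a constant factor, by construction, but they are different laws.

We first recall the two standard laws. We then isolate the two properties of the natural law and deduce the theorem. We close with applications to sunrise prediction and to finite memory models. An appendix, which the proof does not use, gives exact constants.

# 2 Standard Laws

Throughout, $x$ is a string of length $n\ge1$ in which the symbol $i$ occurs $n_i$ times. The symbol $i$ is *attested* if $n_i>0$ and *novel* otherwise, and $q$ is the number of attested symbols. A law of succession assigns to $x$ the product of its successive predictions, the first of which is $1/k$.

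Our $O$ and $\Theta$ estimates hold for all $n\ge1$ and all strings. Their constants depend only on $k$ and, where the parameter $\lambda$ appears, on an upper bound for $\lambda$.

## 2.1 Laplace's Law

Laplace's law [3] adds one to every frequency.

$$\frac{p_L(xi)}{p_L(x)}=\frac{n_i+1}{n+k}\tag{1}$$

If the alphabet contained only the attested symbols, then the prediction would be $(n_i+1)/(n+q)$.

## 2.2 Lidstone's Law

Lidstone's law [4] adds a constant $\lambda>0$ instead.

$$\frac{p_\lambda(xi)}{p_\lambda(x)}=\frac{n_i+\lambda}{n+k\lambda}\tag{2}$$

Laplace's law is the case $\lambda=1$, and the Jeffreys-Perks law is the case $\lambda=1/2$. Multiplying the predictions gives

$$p_\lambda(x)=\prod_{i:n_i>0}\ \prod_{t=0}^{n_i-1}(t+\lambda)\ \Big/\ \prod_{t=0}^{n-1}(t+k\lambda).\tag{3}$$

One estimate suffices for such products. For bounded $a,c\ge0$,

$$\prod_{t=1}^{n-1}\frac{t+a}{t+c}=\Theta(n^{a-c}),\tag{4}$$

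because the logarithm of the $t^{th}$ factor is $(a-c)/t+O(1/t^2)$, and $\sum_{t<n}1/t=\ln n+O(1)$.

# 3 Natural Steps

Ristad's priors choose a string of length $n$ in three stages: first the set of attested symbols, then their frequencies, and then their order. The last two choices are uniform, and together they contribute the factor

$$u(x)=\left(\binom{n-1}{q-1}\binom{n}{\{n_i\}}\right)^{-1}=\frac{(q-1)!\,(n-q)!\,\prod_i n_i!}{(n-1)!\;n!}.$$

With $m=\min(k,n)$, the *uniform cardinality prior* and the *uniform subsets prior* are defined by

$$p_C(x)=\frac{u(x)}{m\binom kq},\qquad p_S(x)=\frac{u(x)}{\sum_{j=1}^m\binom kj}.\tag{5}$$

Both denominators lie between $1$ and $k2^k$, so both priors are $\Theta(u(x))$.

The *natural law* predicts $i$ with probability proportional to $p_C(xi)$. We write $\hat p_C$ for the product of its predictions, and we take Ristad's explicit formula as the definition.

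$$\frac{\hat p_C(xi)}{\hat p_C(x)}=\begin{cases}(n_i+1)/(n+k)&\text{if }q=k\\ (n_i+1)(n+1-q)/(n^2+n+2q)&\text{if }q<k,\ n_i>0\\ q(q+1)/\big((k-q)(n^2+n+2q)\big)&\text{if }n_i=0\end{cases}\tag{6}$$

The prior and the law are different functions. For $k=2$ we have $p_C(111)=1/4$ but $\hat p_C(111)=3/16$. The *uniform subsets law* $\hat p_S$ arises from $p_S$ in the same way, and its formula is the second row of the table below.

All of these functions respond alike when a symbol is appended. Let $D=(n+q)(n+1-q)=n^2+n-q(q-1)$.[^1] Then

$$\frac{f(xi)}{f(x)}=\begin{cases}\dfrac{n_i+1}{n+q}\cdot\dfrac{D}{D+\alpha}&\text{if }n_i>0\\[2ex] \dfrac{\beta}{D+\alpha}&\text{if }n_i=0\end{cases}\tag{7}$$

with the following values. The value $\beta$ is needed only when $q<k$.

| $f$ | $\alpha$ | $\beta$ |
|---|---|---|
| $\hat p_C$ | $q(q+1)$, or $0$ if $q=k$ | $q(q+1)/(k-q)$ |
| $\hat p_S$ | $q(k-q)$ | $q$ |
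| $u$ | $q(q-1)$ | $q$ |

In every row $0\le\alpha\le k^2$ and $1/k\le\beta\le k^2$. Also $n^2/k\le D\le 2n^2$, since $q(n+1-q)=n+(q-1)(n-q)\ge n$. Hence

$$\frac{f(xi)}{f(x)}=\begin{cases}\dfrac{n_i+1}{n+q}\;e^{O(1/n^2)}&\text{if }n_i>0\\[2ex] \Theta(1/n^2)&\text{if }n_i=0.\end{cases}\tag{8}$$

These are the two properties promised in the introduction. Apart from them, we use only that $f$ is $\Theta(1)$ on strings of length one.

[^1]: Gnedin [2] builds a species sampling model on a more general form of this identity. His rule of succession has the shape (7), with $\alpha=q(q-1)+\zeta$, when his parameter $\gamma$ is $1$.

# 4 Analysis

Ristad's theorem answers two questions. Let $p$ be any of $p_C$, $\hat p_C$, $p_S$ and $\hat p_S$. The first question is how much probability remains on the strings over a nonempty subset $B\subseteq A$ of size $b$. We show that

$$p_\lambda(B^n)=\Theta\big(n^{-\lambda(k-b)}\big)\qquad\text{while}\qquad p(B^n)=\Theta(1).\tag{9}$$

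The second question is how the laws compare on an individual string. We show that[^2]

$$p(x)/p_L(x)=\Theta\big((n+k-1)^{k-q}\big),\tag{10}$$

$$p(x)/p_\lambda(x)=\Theta\Big(\lambda^{1-q}\,n^{k\lambda-q}\prod_{i:n_i>0}n_i^{1-\lambda}\Big).\tag{11}$$

By Section 3, in all four cases $p=\Theta(f)$ for a function $f$ that satisfies (8).

[^2]: Ristad writes $\lambda^{(1-k)/2}$ where (11) has $\lambda^{1-q}$. For fixed $\lambda$ the two statements agree. The exponent in (11) remains correct as $\lambda\to0$.

We begin with the first question. After any $t$ symbols from $B$, Lidstone's law predicts another symbol from $B$ with probability $(t+b\lambda)/(t+k\lambda)$. By (4),

$$p_\lambda(B^n)=\frac bk\prod_{t=1}^{n-1}\frac{t+b\lambda}{t+k\lambda}=\Theta\big(n^{-\lambda(k-b)}\big).$$

For the natural law, a single string suffices. Pick any $i\in B$. Along the constant string $i^n$, the factor $(n_i+1)/(n+q)$ in (8) is always one, and so

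$$f(i^n)=f(i)\,e^{O(\sum_t1/t^2)}=\Theta(1).$$

Since $p(i^n)\le p(B^n)\le1$, this proves (9).[^3] No probability function gives $B^n$ more than $1$, so $p(B^n)$ is within a constant factor of the best achievable, even with prior knowledge of $B$.

[^3]: The idea that an unbroken run should keep positive probability forever goes back to Wrinch and Jeffreys [10]. See also Zabell [11].

We turn to the second question. Multiply Laplace's probability by the advantage that we wish to prove, in a form that telescopes.

$$g(x)=p_L(x)\,(n+q)(n+q+1)\cdots(n+k-1)$$

There are $k-q$ factors after $p_L(x)$, and none if $q=k$. Each lies between $(n+k-1)/k$ and $n+k-1$. Thus (10) says exactly that $f/g=\Theta(1)$.

Appending an attested symbol multiplies the product of these factors by $(n+k)/(n+q)$. A novel symbol also raises $q$, which removes the further factor $n+q+1$. In both cases $n+k$ cancels against (1), leaving

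$$\frac{g(xi)}{g(x)}=\begin{cases}\dfrac{n_i+1}{n+q}&\text{if }n_i>0\\[2ex] \dfrac1{(n+q)(n+q+1)}&\text{if }n_i=0.\end{cases}\tag{12}$$

Now compare (8) with (12) as $x$ is read from left to right. After the first symbol, $f/g$ is $\Theta(1)$. An attested symbol at position $t+1$ multiplies it by $e^{O(1/t^2)}$, and $\sum1/t^2$ converges. A novel symbol multiplies it by $\Theta(1)$, and this happens at most $k-1$ times. Therefore $f/g=\Theta(1)$, which proves (10).

The comparison with Lidstone's law needs nothing further about the natural law. By (3) and (4),

$$\frac{p_L(x)}{p_\lambda(x)}=\prod_{t=0}^{n-1}\frac{t+k\lambda}{t+k}\ \prod_{i:n_i>0}\ \prod_{t=0}^{n_i-1}\frac{t+1}{t+\lambda}=\Theta\Big(\lambda^{1-q}\,n^{k\lambda-k}\prod_{i:n_i>0}n_i^{1-\lambda}\Big),$$

where the factors with $t=0$ supply $\lambda^{1-q}$. Multiplying by (10) gives (11) and completes the proof.

In coding terms, Laplace's law costs $(k-q)\log_2n+O(1)$ bits more than the natural law. For the Jeffreys-Perks law, the ratio (11) is at least a constant times $n^{(k+1)/2-q}$, because some $n_i$ is at least $n/k$. Its penalty therefore grows without bound whenever $q\le k/2$.

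The exponent $2$ in (8) is forced. If any law of succession satisfies (10), then its string probabilities are $\Theta(g)$, and by (12) it gives each novel symbol probability $\Theta(1/n^2)$.

# 5 Application

Our first application is sunrise prediction, where the string is constant. The errors in (8) can now be summed explicitly. Since $\sum_{t\ge1}1/(t(t+1))=1$, formula (6) gives

$$\hat p_C(i^n)=\frac1k\prod_{t=1}^{n-1}\Big(1+\frac2{t(t+1)}\Big)^{-1}>\frac1{e^2k}.$$

For $k=256$, the ideal code length of any number of sunrises is therefore less than 11 bits. Ristad reports 3,644 bits for Laplace's law on 5,220 years of them.

Summing over $i\in B$ gives $\hat p_C(B^n)>e^{-2}b/k$. This is nearly optimal. Under any probability function, the probability that the first symbol lies in $B$ averages to $b/k$ over the subsets of size $b$. So the natural law comes within the absolute factor $e^2$ of the best guarantee available without knowledge of $B$.

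Our second application is to finite memory models, in which the past determines a state and each state keeps its own frequencies. The probability of a string is then the product, over the visited states $s$, of the probabilities of the subsequences emitted there. If $s$ emits $n_s$ symbols, of which $q_s$ are distinct, then by (10) the natural law outperforms Laplace's law by the factor

$$\Theta\Big(\prod_s(n_s+k-1)^{k-q_s}\Big).$$

Here the constants also depend on the number of states. The ratios (11) multiply in the same way.

# 6 Conclusion

Up to a constant factor, the natural law behaves like Laplace's law restricted to the symbols that actually occur. Its deviations on repeated symbols are summable, and it meets at most $k$ novel symbols. These two facts give the constant probability of the possible strings and the advantage of $\Theta((n+k-1)^{k-q})$ over Laplace's law, on every finite string. They give both results for the prior and for the sequential law, which is still used as a baseline in large alphabet prediction [5].

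# A Exact Constants

Ristad counts only the strings that use every symbol of $B$, and reports the value $b!(k-b)!/(k+1)!$ for $p_C(B^n)$. The $b$ constant strings already give more. For every $n$,

$$p_C(B^n)\ge\frac b{km}\ge\frac b{k^2}>\frac{b!\,(k-b)!}{(k+1)!}.$$

The last inequality is immediate for $b=k$, and otherwise follows from $\binom kb\ge k$.

For $n\ge b$, the exact value is

$$p_C(B^n)=\frac b{m(k-b+1)}.$$

To see this, choose the attested set by shuffling $A$ and taking the first $q$ symbols, with $q$ uniform on $\{1,\dots,m\}$. Let $r$ be the length of the initial run of symbols from $B$ in the shuffle, so that $r\le b\le m$. The string lies in $B^n$ exactly when $q\le r$, which has probability $E[r]/m$. A given symbol of $B$ belongs to the run exactly when it precedes all $k-b$ symbols outside $B$. Hence $E[r]=b/(k-b+1)$.

For $b=k/2$ and $n\ge k$, the value is $1/(k+2)$. Ristad's strict lower bound $2^{-k/2}$ for this case therefore holds for even $k\ge8$, and fails for $k=2,4,6$.

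The constants in (10) can also be made explicit. Dividing (5) by (3) with $\lambda=1$ gives Ristad's quotient, here at all lengths.

$$\frac{p_C(x)}{p_L(x)}=\binom{n+k-1}{k-1}\Big/\left(m\binom kq\binom{n-1}{q-1}\right)$$

This can be less than one on a short string. For $k=4$ and $x=12$ it is $5/6$.

To pass from the prior to the law, suppose that $q<k$, and let $q_t$ be the number of symbols attested after $t$ steps. The functions $\hat p_C$ and $m\,p_C=u/\binom kq$ agree at length one. By (7), the step of the first divided by the step of the second is $t(t+1)/(t^2+t+2q_t)$, whichever symbol is appended. Hence

$$\hat p_C(x)=m\,p_C(x)\prod_{t=1}^{n-1}\Big(1+\frac{2q_t}{t(t+1)}\Big)^{-1}.$$

Now $q_t\le\min(t,q)$, and $\sum_{t\ge1}\min(t,q)/(t(t+1))=\sum_{j=1}^q1/j\le1+\ln q$. Therefore

$$\frac{m\,p_C(x)}{e^2q^2}\le\hat p_C(x)\le m\,p_C(x).$$
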